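\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}

\title{Guaranteed sensor coverage from a single potential function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of Deshpande's theorem that
weighted-$D^2$ sampling yields $O(\log k)$-competitive sensor coverage, with the
original constants. The main difficulty in the theorem is the $k$-means++
guarantee. Its usual proofs either run a double induction, or estimate the covered
and the uncovered clusters separately and add up a loss over the draws. We show
that one potential function, which does not refer to the number of remaining
draws, loses nothing in expectation at any draw, including the first. The
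guarantee follows by comparing its first and last values. The passage from the
grid to the continuous domain reduces to integrating one pointwise inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Sensor coverage} asks where $k$ sensors should stand so that the important
parts of a region are close to some sensor. In the formulation of Cort\'es et
al.~\cite{cortes}, the sensors improve their positions by the \emph{Lloyd descent}.
This is a local method, so the starting positions matter.
Deshpande~\cite{deshpande} proposed to draw them from a grid by
\emph{weighted-$D^2$ sampling}. He showed that the expected coverage cost is at
most $8(\ln k+2)$ times the optimum, plus a discretization error. His proof
compares coverage with a weighted $k$-means problem by cutting grid cells along
Voronoi boundaries. It then adapts two lemmas of Arthur and
Vassilvitskii~\cite{av} and refers to their paper for the main induction.

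In this paper we prove the same theorem from first principles. The idea is the
following. Divide the candidate locations into $k$ clusters. Suppose that $u$
clusters, of average cost $M$, have not yet received a sensor, and that the others
cost at most $B$ in total. The sampling wastes a sensor at rate at most $B$, and a
wasted sensor costs $M$. It reaches a new cluster at rate $uM$, and this lowers
$(1+\frac12+\dots+\frac1u)B$ by $B/u$. The loss $B\cdot M$ and the gain
$uM\cdot B/u$ cancel, so there is no error to accumulate.

\textbf{Organization:} Section~\ref{sec:related} compares our proof with earlier
ones and credits its ingredients. Section~\ref{sec:problem} states the problem and
the theorem. Section~\ref{sec:relation} relates coverage to weighted $k$-means.
Section~\ref{sec:guarantee} proves the sampling guarantee and the theorem, and
Section~\ref{sec:conclusion} concludes. The appendix, which the main proof does
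not use, treats a second meaning of ``Voronoi neighbors''.

\section{Related work}
\label{sec:related}
Arthur and Vassilvitskii~\cite{av} proved the factor $8(\ln k+2)$ for $k$-means++
by induction on the numbers of remaining draws and of uncovered clusters.
Wei~\cite{wei} extended that induction to more than $k$ draws, with coefficients
depending on both numbers. Makarychev, Reddy and Shan~\cite{mrs} lowered the
constant $8$ to $5$. Recently Kaplan and Naori~\cite{kn} lowered it to
$(3+\sqrt5)/2$, and Reddy~\cite{reddy} determined the exact ratio, which is
$2\ln k+O(1)$. These sharper results need additional arguments.

The simplest earlier proof that we know is Dasgupta's~\cite{dasgupta}; for recent
accounts see \cite[Section~2.1]{gort} and \cite[Section~4]{shah}. It has five
steps:
\begin{enumerate}
\item a bound for the cluster that receives the first center;
\item a bound for a cluster that receives a later center;
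\item a bound, at every time $t$, on the expected cost of the covered clusters;
\item a bound on the one-step increase of a potential for the uncovered clusters;
\item a summation over $t$, which inserts step 3 into step 4 and uses $u\ge k-t$.
\end{enumerate}
We keep the one-draw calculations behind steps 2 and 4. The cancellation described
above replaces steps 3 and 5, the two arguments that range over the whole run.
Step 1 becomes an instance of step 2, by a form of the familiar device of a dummy
center far away. We also need no optimal $k$-means solution.

The ingredients have clear sources. Lemma~\ref{lem:draw} condenses the calculation
of~\cite{av}. In our potential $\beta_uB+RM$, the term $RM$ is Dasgupta's
potential. The quantity $B$ occurs in~\cite{av}, with a harmonic weight indexed by
the remaining draws, and versions of it are used in~\cite{mrs,kn}. The closest
precedent for the cancellation is \cite[Section~2.1]{reddy}. There a harmonic
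``clock'' that drops when a cluster is covered pays for the time spent repairing a
badly hit cluster, in an induction placed on top of Dasgupta's argument. Our
contribution is to let such a cancellation pay for the wasted draws themselves, so
that a single one-step inequality proves the whole guarantee.

\section{The coverage problem and the sampling procedure}
\label{sec:problem}
In this section we recall the setting of~\cite{deshpande} and state the theorem.

\subsection{Problem formulation}
Let $Q\subset\mathbb{R}^2$ be a compact convex region with a probability density
$\phi$. The coverage cost of a configuration $P=(p_1,\dots,p_k)$ is
\[
H(P)=\int_Q\min_{p\in P}\|q-p\|^2\,\phi(q)\,dq ,
\]
and $P^\ast$ denotes a configuration that minimizes it. The Voronoi region of
$p\in P$ is the set of points for which $p$ is a nearest sensor. The Lloyd descent
never increases $H$, so a bound for the initial configuration also holds after the
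descent.

\subsection{Weighted-$D^2$ sampling of the initial configuration}
A square grid of side $\varepsilon$ cuts $Q$ into closed convex cells of diameter
at most $\sqrt2\varepsilon$. Let $C_1,\dots,C_n$ be the cells of positive mass.
Their weights, centers of mass and moments of inertia are
\[
w_i=\int_{C_i}\phi(q)\,dq,\qquad
x_i=\frac1{w_i}\int_{C_i}q\,\phi(q)\,dq,\qquad
J_i=\int_{C_i}\|q-x_i\|^2\phi(q)\,dq .
\]
Thus $x_i\in C_i$ and $\sum_iw_i=1$. Put $J=\sum_iJ_i$.

The procedure draws $k$ sensors from $X=\{x_1,\dots,x_n\}$. The first is $x_i$
with probability $w_i$. Each later one is $x_i$ with probability proportional to
$w_id(x_i)^2$, where $d$ is the distance to the nearest sensor drawn so far. If
$n<k$, all of $X$ gets drawn and the remaining sensors are placed arbitrarily.

\begin{theorem}[Deshpande~\cite{deshpande}]
\label{thm:main}
The configuration $P$ drawn by weighted-$D^2$ sampling satisfies
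\[
\E[H(P)]\le 8(\ln k+2)H(P^\ast)+16\sqrt2\,(\ln k+2)D\varepsilon+J ,
\]
where $D$ is the largest distance between Voronoi neighbors in $P^\ast$.
\end{theorem}

Two points about the statement need care. First, \cite{deshpande} prints $H(P)$ on
the right, where its argument gives $H(P^\ast)$. Our proof allows any fixed
configuration of $k$ sensors in place of $P^\ast$.

Second, \cite{deshpande} does not define neighbors. Its proof applies the bound
$D$ to sensors whose Voronoi regions meet a common grid cell, and we adopt this
meaning, with $D=0$ for $k=1$. On every sufficiently fine grid such regions touch
inside $Q$, since disjoint compact sets are a positive distance apart. On a coarse
grid they need not touch, and neither proof then allows $D$ to be restricted to
regions that touch inside $Q$. The appendix shows that the theorem also holds, for
every $\varepsilon$, when neighbors are taken in the usual Voronoi diagram of the
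plane.

\section{From coverage to the weighted $k$-means problem}
\label{sec:relation}
For a finite set $X$ with weights $w_x>0$, the weighted $k$-means cost is
\[
\Phi(P)=\sum_{x\in X}w_x\min_{p\in P}\|x-p\|^2 .
\]
For the grid we take $w_{x_i}=w_i$. The comparison theorem of~\cite{deshpande} can
be proved without cutting any cell.

\begin{theorem}
\label{thm:grid}
For every configuration $P$, with $D$ its largest distance between neighbors,
\[
H(P)\le\Phi(P)+J\le H(P)+2\sqrt2D\varepsilon .
\]
\end{theorem}

\begin{proof}
Fix a cell $C_i$ and a sensor $p$ nearest to $x_i$. For $q\in C_i$, let $p'$ be a
sensor nearest to $q$. Then $\|p'-p\|\le D$, and
\[
0\le\|q-p\|^2-\|q-p'\|^2
=\underbrace{\|x_i-p\|^2-\|x_i-p'\|^2}_{\le0}+2(q-x_i)\cdot(p'-p)
\le2\sqrt2D\varepsilon .
\]
Integrate against $\phi$ over $C_i$ and sum over $i$. The term $\|q-p'\|^2$ gives
$H(P)$. The term $\|q-p\|^2$ gives $\Phi(P)+J$, by the parallel axis identity
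$\int_{C_i}\|q-p\|^2\phi(q)\,dq=w_i\|x_i-p\|^2+J_i$.
\end{proof}

\section{The guarantee for weighted-$D^2$ sampling}
\label{sec:guarantee}
In this section we state the sampling guarantee, deduce Theorem~\ref{thm:main}
from it, and then prove it.

\begin{theorem}
\label{thm:sampling}
Let $P$ consist of $k$ points drawn by weighted-$D^2$ sampling from a finite
weighted set $X$ in a Euclidean space. For every fixed configuration
$O=(o_1,\dots,o_k)$,
\[
\E[\Phi(P)]\le8(\ln k+2)\,\Phi(O).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:grid} gives $H(P)\le\Phi(P)+J$ and
\begin{equation}
\label{eq:opt}
\Phi(P^\ast)\le H(P^\ast)+2\sqrt2D\varepsilon .
\end{equation}
Apply Theorem~\ref{thm:sampling} with $O=P^\ast$.
\end{proof}

\subsection{One draw}
We may assume $|X|\ge k$, since otherwise $\Phi(P)=0$. Before the first draw, let
$d$ be a constant larger than the diameter of $X$. Then every draw, including the
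first, picks $x$ with probability proportional to $w_xd(x)^2$ and replaces each
$d(y)$ by $\min(d(y),\|x-y\|)$. At all times $d(x)\le d(y)+\|x-y\|$.

Assign each point of $X$ to a nearest $o_j$. This gives clusters $A_1,\dots,A_k$,
some possibly empty. Define the current \emph{cost} and the fixed \emph{allowance}
of $A_j$ by
\[
c_j=\sum_{x\in A_j}w_xd(x)^2,\qquad a_j=8\sum_{x\in A_j}w_x\|x-o_j\|^2 .
\]
Costs never increase, and the next draw lands in $A_j$ with probability
proportional to $c_j$.

\begin{lemma}
\label{lem:draw}
Given the past and given that the next draw lands in $A_j$, the expected new cost
of $A_j$ is at most $a_j$.
\end{lemma}

\begin{proof}
All sums run over $A_j$. Put $m=\sum_yw_y$ and $s_x=\sum_yw_y\|x-y\|^2$. Summing
$d(x)^2\le2d(y)^2+2\|x-y\|^2$ with weights $w_y$ gives $m\,d(x)^2\le2(c_j+s_x)$.
Drawing $x$ leaves $A_j$ with cost at most $\min(c_j,s_x)$, and
$(c_j+s_x)\min(c_j,s_x)\le2c_js_x$. So the expected new cost is at most
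\[
\sum_x\frac{w_xd(x)^2}{c_j}\min(c_j,s_x)\le\frac4m\sum_xw_xs_x
=a_j-\frac8m\Bigl\|\sum_xw_x(x-o_j)\Bigr\|^2\le a_j ,
\]
where the equality comes from expanding $\|(x-o_j)-(y-o_j)\|^2$.
\end{proof}

\subsection{The potential}
\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
A cluster is \emph{covered} once a draw has landed in it. Let $u$ be the number of
uncovered clusters and $M$ their average cost, with $M=0$ if $u=0$. Let $R$ be the
number of draws so far that landed in an already covered cluster. Define
\[
\Psi=\beta_uB+RM,\qquad\text{where}\quad
\beta_u=1+\sum_{i=1}^u\frac1i,\qquad
B=\sum_{j\text{ covered}}c_j+\sum_{j\text{ uncovered}}a_j .
\]
Initially $\Psi=8\beta_k\Phi(O)\le8(\ln k+2)\Phi(O)$. After $k$ draws, exactly
$k-u$ of them have covered a new cluster, so $R=u$ and $\Psi\ge B+uM\ge\Phi(P)$.
It therefore suffices to show that no draw increases $\Psi$ in expectation. Fix
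the past, and suppose that the next draw lands in $A_j$.

\emph{Case 1: $A_j$ is covered.} Then $u$ is unchanged, $B$ and $M$ do not
increase, and $R$ increases by one. So $\Psi$ increases by at most $M$.

\emph{Case 2: $A_j$ is uncovered.} Then $R$ is unchanged, $\beta_u$ drops by
$1/u$, and by Lemma~\ref{lem:draw} the expected new value of $B$ is at most $B$.
The new value of $M$ is at most $(uM-c_j)/(u-1)$, or is $0$ if $u=1$. So the
expected change of $\Psi$ is at most
\[
-\frac Bu+\frac{R}{u-1}\,(M-c_j),
\]
with the second term omitted if $u=1$.

Now weight these bounds by $c_j$ and add them. Case 1 contributes at most $BM$.
The terms $-B/u$ contribute $-(B/u)\,uM=-BM$. The remaining terms contribute a
nonnegative multiple of
\[
\sum_{j\text{ uncovered}}c_j(M-c_j)=-\sum_{j\text{ uncovered}}(c_j-M)^2\le0 .
\]
Hence the expected change of $\Psi$ is at most $0$.
\end{proof}

\section{Conclusions and future work}
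\label{sec:conclusion}
We derived the coverage guarantee of~\cite{deshpande} from a pointwise inequality
on each cell, an estimate for one draw, and a potential that does not increase in
expectation. We did not try to improve the constant $8$. It would be interesting
to know whether a potential this short can reach the optimal coefficient $2$ of
$\ln k$ found in~\cite{reddy}.

\section*{Appendix: Neighbors in the planar Voronoi diagram}
Here $D$ is the largest distance between two sensors of $P^\ast$ whose closed
Voronoi regions in $\mathbb{R}^2$ intersect. The argument of~\cite{deshpande} does
not cover this meaning, because two regions can meet a common cell without
touching. Our proof of Theorem~\ref{thm:main} uses $D$ only in~\eqref{eq:opt}, so
it suffices to prove that inequality again.

Let $K$ be the convex hull of $P^\ast$, and let $\pi(q)$ be the point of $K$
nearest to $q$. Put $f(q)=\min_{p\in P^\ast}\|q-p\|^2$ and $g(q)=\|q-\pi(q)\|^2$.
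We use two standard facts. The function $g$ is convex and differentiable, with
gradient $2(q-\pi(q))$. A Delaunay triangulation covers $K$ by simplices (of
dimension $\dim K$) whose vertices are sensors that are pairwise neighbors.

By the second fact, $\pi(q)$ is a convex combination $\sum_v\lambda_vv$ of sensors
within distance $D$ of $\pi(q)$. Let $p$ be a sensor nearest to $q$. Since
$(q-\pi(q))\cdot(p-\pi(q))\le0$,
\[
g(q)+\|p-\pi(q)\|^2\le f(q)\le\sum_v\lambda_v\|q-v\|^2
=g(q)+\sum_v\lambda_v\|v-\pi(q)\|^2\le g(q)+D^2 .
\]
Thus $\|p-\pi(q)\|\le D$. On the Voronoi region of $p$, the function $f-g$ equals
$\|q-p\|^2-g(q)$, whose gradient $2(\pi(q)-p)$ has norm at most $2D$ there.
Splitting any segment at the boundaries of the regions shows that $f-g$ is
$2D$-Lipschitz. Jensen's inequality for $g$ and the Lipschitz bound for $f-g$ now
give
\[
w_if(x_i)\le\int_{C_i}f(q)\phi(q)\,dq+2\sqrt2D\varepsilon\,w_i .
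\]
Summing over the cells proves~\eqref{eq:opt}. \qed

\end{document}
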